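# Polynomial-Time Identification of Right-Unique Simple Grammars without an Inclusion Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Yoshinaka's theorem that right-unique simple grammars are identifiable in the limit from positive data, consistently and conservatively, with polynomial update time for each fixed alphabet. The original learner chooses among its candidate grammars by deciding inclusions between their languages. We show that it suffices to take a candidate which offers the fewest choices of rules while deriving the examples. This also lowers the update time from $O(|\Sigma|^4\mathcal R^{|\Sigma|+9})$ to $O(|\Sigma|^2\mathcal R^{|\Sigma|})$, where $\Sigma$ is the alphabet and $\mathcal R$ is the total length of the examples.

## 1 Introduction

Yokomori [5] proved that very simple grammars (VSGs) can be learned from positive data with polynomial update time; see also [8]. Yoshinaka [6, Theorem 12] extended this result to the larger class of *right-unique simple grammars (RSGs)*. His learner builds one candidate grammar for each "shape" that fits the data, and outputs a candidate whose language is minimal. The difficulty lies in finding such a candidate. As noted in [6, footnote 2], Yokomori's way of choosing one does not extend to RSGs. Yoshinaka therefore develops an inclusion algorithm, building on Wakatsuki and Tomita [4]. It computes two functions that describe the stack behaviour of one grammar on the strings of another, and then saturates a forest labeled with sequences of sets of nonterminals. The later conference version [7] also has an inclusion sub-algorithm.

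In this paper we replace the inclusion algorithm by a comparison of integers. At each step in the derivation of each example, count the rules that could have been applied, and call the total the *cost* of the candidate. We prove that a strictly smaller language has a strictly smaller cost, so any cheapest candidate is minimal. This gives the whole learning theorem, with a better time bound. The proof relies on no result from the papers cited.

The candidates and the outer structure of the learner are those of [6], which follows [5]. Learning by minimal conjectures goes back to Angluin [1]. Bordais and Neider [2] also replace inclusion by a numerical order, for finite automata, but they count all accepted strings up to a certain length. The exchange of subtrees in Lemma 12 is the familiar principle of optimality for minimum-weight derivations (cf. Knuth [3]). Our contribution is the cost, together with Lemma 7.

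## 2 Preliminaries

We write a context-free grammar as $G=(N,\Sigma,P,S)$, with nonterminals $N$, terminals $\Sigma$, rules $P$ and start symbol $S$. The set of terminal strings derivable from $A\in N$ is $L(G,A)$, and $L(G)=L(G,S)$. All derivations are leftmost. The proper prefixes of a nonempty string include the empty string $\varepsilon$. A map $h:\Sigma^*\to\mathbb Z$ is a *homomorphism* if $h(xy)=h(x)+h(y)$ for all $x,y$.

**Definition 1.** *Positive data* for a language $L$ is a sequence $R(0),R(1),\dots$ whose set of terms is $L$. Put $R_n=\{R(0),\dots,R(n-1)\}$ and $\mathcal R_n=\sum_{k<n}|R(k)|$. After each example, a learner outputs a grammar, called its *conjecture*. It *learns* a class of grammars if, on all positive data for the language $L$ of any grammar in the class, its conjectures are eventually one fixed grammar that generates $L$.

**Definition 2.** A learner is *consistent* if each conjecture generates all the examples received so far. It is *conservative* if it keeps its conjecture whenever that conjecture generates the new example.

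**Definition 3.** A grammar is an *RSG* if there are strings $\alpha_a\in N^*$, one for each $a\in\Sigma$, such that every rule has the form $A\to a\alpha_a$. If $a$ occurs in no rule, we take $\alpha_a=\varepsilon$.

Each step of a derivation in an RSG produces one terminal, and this terminal determines the step. Hence for each $x\in\Sigma^*$ there is at most one derivation of the form $S\overset{*}{\Rightarrow}x\gamma$ with $\gamma\in N^*$, and the derivation of any string with prefix $x$ begins with it. In particular, $L(G)$ is *prefix-free*: none of its strings is a proper prefix of another.

## 3 A Learning Algorithm for RSGs

Let $W\subseteq\Sigma^*$ be finite and nonempty. Put $\ell(a)=\min\{|y| : xay\in W\}$ if $a$ occurs in $W$, and $\ell(a)=0$ otherwise.

**Definition 4 (candidate).** A *shape* for $W$ is a function $r:\Sigma\to\mathbb Z$ with $0\le r(a)\le\ell(a)$ for all $a$. (The shape in [6] is $r-1$.) Let $U_r$ be the RSG with nonterminals $S$ and $[a,i]$, for $a\in\Sigma$ and $1\le i\le r(a)$, which has the rule
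$$A\to a\,[a,1]\cdots[a,r(a)]$$
for every nonterminal $A$ and every terminal $a$. If $W\subseteq L(U_r)$, let $G_r$ be obtained from $U_r$ by keeping only the rules used in the derivations of the strings of $W$. These grammars $G_r$ are the *candidates* for $W$.

Thus a candidate is an RSG which generates every string of $W$, and each of its rules is used for some string of $W$.

**Lemma 5.** If $H$ is an RSG with $W\subseteq L(H)$, then $L(G_r)\subseteq L(H)$ for some candidate $G_r$.

*Proof.* Let the rules of $H$ have the form $A\to a\alpha_a$. Put $r(a)=|\alpha_a|$ if $a$ occurs in $W$, and $r(a)=0$ otherwise. If $xay\in W$, each of the $r(a)$ nonterminals produced with this $a$ yields at least one letter of $y$. So $r$ is a shape.

Let $\pi$ fix the terminals, send $S$ to the start symbol of $H$, and send $[a,i]$ to the $i$-th symbol of $\alpha_a$. The derivation of any $w\in W$ in $H$ is the image under $\pi$ of a derivation in $U_r$, which we build step by step: if the leftmost nonterminal is $A$ and $H$ applies $\pi(A)\to a\alpha_a$, we apply $A\to a[a,1]\cdots[a,r(a)]$. Hence $W\subseteq L(U_r)$, and $\pi$ sends every rule of $G_r$ to a rule of $H$. It therefore sends derivations of $G_r$ to derivations of $H$. ∎

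It remains to choose among the candidates.

**Definition 6 (cost).** For an RSG $G$, let $d(A)$ be the number of rules with left side $A$, and let $d(B_1\cdots B_k)=d(B_1)+\dots+d(B_k)$, with $d(\varepsilon)=0$. Put
$$c_G(a_1\cdots a_m)=d(S)+\sum_{i=1}^m d(\alpha_{a_i}).\tag{1}$$
The *cost* of a candidate $G$ is $c_G(W)=\sum_{w\in W}c_G(w)$.

We prove the following lemma in the next section.

**Lemma 7.** If $G$ and $G'$ are candidates for $W$ and $L(G')\subsetneq L(G)$, then $c_{G'}(W)<c_G(W)$.

**Example 8.** The set $W=\{\mathtt{abc},\mathtt{dbe}\}$ has two candidates. The shape with values $(1,1,0,1,0)$ on $(\mathtt a,\mathtt b,\mathtt c,\mathtt d,\mathtt e)$ gives the language $\{\mathtt{abc},\mathtt{abe},\mathtt{dbc},\mathtt{dbe}\}$, at cost $10$. The shape $(2,0,0,2,0)$ gives $W$ itself, at cost $8$.

**Corollary 9.** Let $G$ be a candidate of least cost. If $H$ is an RSG with $W\subseteq L(H)\subseteq L(G)$, then $L(H)=L(G)$.

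*Proof.* Otherwise Lemma 5 gives a candidate $G'$ with $L(G')\subseteq L(H)\subsetneq L(G)$, which is cheaper than $G$ by Lemma 7. ∎

The learner is shown in Figure 1. It is the learner of [6], with the final comparison of candidates carried out on their costs. Before the first example, its conjecture is a grammar with no rules.

> **Algorithm; Learning RSGs by Least Cost**
>
> **Input** the examples $R(0),\dots,R(n-1)$ and the current conjecture $G$;
>
> **if** $G$ generates $R(n-1)$ **then** output $G$ and **halt**; **fi**
>
> **for** each shape $r$ for $R_n$ such that $R_n\subseteq L(U_r)$ **do** compute $G_r$ and its cost; **od**
>
> **if** no candidate was found **then** report that no RSG fits the data;
>
> **else** output a candidate of least cost; **fi**
>
> **End Algorithm**

Figure 1: The Least-Cost Learner

**Theorem 10.** The learner of Figure 1 conjectures only RSGs, is consistent and conservative, and learns the class of RSGs. Its $n$-th update takes $O(|\Sigma|^2\mathcal R_n^{|\Sigma|})$ steps on a random-access machine.

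*Proof.* Fix positive data for the language $L$ of an RSG. By Lemma 5, a candidate exists at every stage. The first test makes the learner conservative. Consistency follows by induction on $n$, since a candidate for $R_n$ generates all of $R_n$.

*Convergence.* The bound $\ell(a)$ is $0$ until $a$ first appears in the data, and it never increases after that stage. So only finitely many shapes arise in the whole run. Each $U_r$ has finitely many rules, so there are only finitely many possible conjectures. A conjecture is abandoned only when it misses an example, and by consistency it never returns. Hence the conjectures stabilize at some $G$, and $L\subseteq L(G)$ by consistency. This $G$ was chosen as a candidate of least cost for some $R_n\subseteq L$, so $L(G)=L$ by Corollary 9.

*Time.* We have $\ell(a)<\mathcal R_n$ for all $a$, and $\ell(a)=0$ for the last letter of $R(0)$. So there are at most $\mathcal R_n^{|\Sigma|-1}$ shapes, and each $U_r$ has at most $|\Sigma|\mathcal R_n$ nonterminals. We represent an RSG by the strings $\alpha_a$ and a Boolean table on $N\times\Sigma$ marking its rules. Here this has size $O(|\Sigma|^2\mathcal R_n)$.

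To parse a string $w$, follow its only possible derivation with a stack, and reject as soon as the stack would become longer than the unread input. At most $|w|$ symbols are pushed, so this takes $O(|w|)$ steps. This covers the first test. For each shape, we parse all the examples in $U_r$, mark the rules used in an initially empty table, read $d$ from the table, and evaluate (1). This takes $O(|\Sigma|^2\mathcal R_n)$ steps per shape, which gives the bound. ∎

## 4 Comparing RSGs by Their Costs

By (1), $c_G$ is a constant plus a homomorphism. We first show that, for a candidate, its values on $L(G)$ depend only on the language. For a language $L$ and a string $x$, put
$$\mathrm{Next}_L(x)=\{b\in\Sigma : xb\text{ is a prefix of some string of }L\}.$$

**Lemma 11.** If $G$ is a candidate for $W$ and $w\in L(G)$, then
$$c_G(w)=\sum_{x\text{ a proper prefix of }w}|\mathrm{Next}_{L(G)}(x)|.$$

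*Proof.* Let $w=a_1\cdots a_m$, and let $A_i$ be the nonterminal rewritten at the $i$-th step of its derivation. Every nonterminal in a rule of $G$ derives a terminal string, because that rule is used for a string of $W$. So every derivation from $S$ can be completed. Since the prefix $a_1\cdots a_{i-1}$ determines the first $i-1$ steps, the set $\mathrm{Next}_{L(G)}(a_1\cdots a_{i-1})$ consists of those $b$ for which $A_i\to b\alpha_b$ is a rule. The sum in the statement is therefore $d(A_1\cdots A_m)$.

Each occurrence of a nonterminal in the derivation is rewritten exactly once. Hence $A_1\cdots A_m$ is a permutation of $S\alpha_{a_1}\cdots\alpha_{a_m}$, and $d(A_1\cdots A_m)=c_G(w)$ by (1). ∎

The next lemma passes from the examples to the whole language.

**Lemma 12.** Let $G$ be a candidate for $W$, and let $h:\Sigma^*\to\mathbb Z$ be a homomorphism. If every string of $W$ minimizes $h$ over $L(G)$, then $h$ is constant on $L(G)$.

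*Proof.* Consider a subtree, with root $A$ and yield $y$, of the derivation tree of a string $xyz\in W$. For any $y'\in L(G,A)$, replacing the subtree gives $xy'z\in L(G)$, and so $h(y)\le h(y')$. Thus $h$ has a minimum $\mu(A)$ on $L(G,A)$, and the yield of every such subtree with root $A$ attains it.

Every rule $A\to aB_1\cdots B_k$ of $G$ is applied at the root of such a subtree. Hence every rule satisfies
$$\mu(A)=h(a)+\mu(B_1)+\dots+\mu(B_k).$$
By induction on derivation trees, $h(y)=\mu(A)$ whenever $y\in L(G,A)$. Take $A=S$. ∎

*Proof of Lemma 7.* Put $L=L(G)$, $L'=L(G')$ and $D(w)=c_G(w)-c_{G'}(w)$. Since $L'\subseteq L$, we have $\mathrm{Next}_{L'}(x)\subseteq\mathrm{Next}_L(x)$ for all $x$. By Lemma 11, every $w\in L'$ satisfies
$$D(w)=\sum_{x\text{ a proper prefix of }w}|\mathrm{Next}_L(x)\setminus\mathrm{Next}_{L'}(x)|\ \ge\ 0.\tag{2}$$

Take $u\in L\setminus L'$, and choose $v\in L'$ so that the longest common prefix $x$ of $u$ and $v$ is as long as possible. As $L$ is prefix-free, $x$ is a proper prefix of both. By the choice of $v$, the letter following $x$ in $u$ belongs to $\mathrm{Next}_L(x)\setminus\mathrm{Next}_{L'}(x)$. So $D(v)>0$.

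Suppose that $D$ vanishes on $W$. By (2), every string of $W$ then minimizes $D$ over $L'$. By (1), $D$ is a constant plus a homomorphism, so Lemma 12, applied to $G'$, shows that $D$ is constant on $L'$. This constant is $0$, which contradicts $D(v)>0$. Hence $D$ is nonnegative on $W$ and positive somewhere on $W$. Summing over $W$ gives $c_G(W)>c_{G'}(W)$. ∎

## 5 Further Discussions

Comparing costs does not decide inclusion, and we neither use nor reprove the inclusion algorithm of [6, Theorem 13]. The learner needs only an ordering of the candidates that respects strict inclusion, and the order of two incomparable candidates does not matter. Right-uniqueness supplies such an ordering because the nonterminals created by a step depend only on the terminal produced. The number of choices met along a derivation is then additive in the letters, up to a constant, as well as monotone in the language. As in [6], the update time is polynomial only for a fixed alphabet, since all shapes are enumerated.
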